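# The Error Floor of Blind Deconvolution Demixing with Fixed Modulating Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies blind deconvolution demixing when one set of modulating sequences must serve all signals and channels. Each of $N\ge2$ users multiplies a $K$-dimensional signal, bandlimited or piecewise constant, by $Q\ge N\max(K,M)$ known signs and sends it through an unknown $M$-tap channel. For signals chosen before the signs are drawn, Hameed and Ahmed state a sufficient rate proportional to $N^2(K+M)/\delta^2$, up to coherences and logarithms, for relative error $\delta$. We show that for fixed sequences $N^2$ can be reduced to $N$, but the factor $\delta^{-2}$ reflects a true error floor. For comparable user powers, fixed coherence bounds $\mu,\nu\ge8$, and noise level $e^{-cNKM/Q}\le\sigma\le1$, the best worst-case error over all sign sequences and all decoders has order
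$$\sigma+\sqrt{N(K+M)/Q}.$$
For piecewise constant signals a floor remains without noise, and the threshold for exact recovery is $Q\asymp NKM$. For bandlimited signals sampled at rate $Q\gtrsim N(K+M)\log^2Q$, random signs determine all signals and channels from noiseless data, and the exponent $NKM/Q$ is optimal up to logarithms. Our decoders are not claimed to be efficient.

## I. Introduction

This paper concerns the limits of recovering signals $s_n$ and channels $h_n$ from the single mixture
$$y=\sum_{n=1}^N h_n\circledast(r_n\odot s_n)+e, \tag{1}$$
where the $r_n$ are known sign sequences of length $Q$, $\odot$ is the entrywise product, and $\circledast$ is $L$-point circular convolution. Hameed and Ahmed [1] proposed this model for uplink multiple access without channel training. For comparable user powers, they state that gradient descent reaches relative error $\delta$ when
$$Q\gtrsim \frac{N^2}{\delta^2}\,(\mu^2\nu_{\max}^2K+\nu^2M)\log^4(LN), \tag{2}$$
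where $\mu,\nu,\nu_{\max}$ are coherence parameters. They leave open the removal of $\delta^{-2}$ and the reduction of $N^2$ to $N$. The factor $\delta^{-2}$ first appears in Ahmed's work [2], which regards it as mainly technical.

In a multiple-access system, sequences are assigned once and reused while messages and channels change. We ask how far (2) can be improved for a guarantee that covers all incoherent signals and channels at once. Unless the noise is exponentially small in $NKM/Q$, the answer is $N(\mu^2K+\nu^2M)/\delta^2$, up to logarithms of $\mu$ and $\nu$. The lower bound holds for every choice of sequences, every decoder and every $L\ge Q$.

The order of quantifiers matters. The theorems of [1], [2] fix the signals first, and our lower bound does not exclude exact recovery in that setting. It shows that no argument uniform over the incoherent set can remove $\delta^{-2}$. Proposition 1 gives a separate limit for fixed signals.

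For Gaussian encoders and fixed signals, Ling and Strohmer [3], [4] obtained sample bounds quadratic in $N$, and Jung, Krahmer and Stöger [5] obtained a linear one. For one user and generic subspaces, uniform identifiability holds with $O(K+M)$ samples [6], [7], without dimension-free stability. Lee and Junge [8] proved uniform near-isometry estimates for spectrally flat signals, and Choudhary and Mitra [9] described ambiguities of unmodulated linear convolution.

The closest negative result is due to Krahmer and Stöger [10], who showed polynomial noise amplification for nuclear norm minimization. Our first construction shares their idea of pairing a filter concentrated on few frequencies with a message invisible there. Pinilla and Egiazarian [11] also observe that differences of flat filters obstruct a near-isometry below the product of the dimensions. Our second construction starts from the dimension count for overloaded CDMA channels [12]. Compared with these works, we obtain exponential or infinite amplification for all decoders, between two incoherent configurations, at the largest possible distance.

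## II. Problem Setup

Throughout, $K,M\ge2$ and $L\ge Q\ge N\max(K,M)$. Vectors are indexed from $0$ and zero-padded to length $L$. We write $\hat v(\omega)=\sum_t v[t]e^{-2\pi it\omega}$, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants.

The channels lie in $\mathbb C^M$. The signals lie in a $K$-dimensional subspace $\mathcal S\subset\mathbb C^Q$ of one of two kinds.

* **Bandlimited:** $K=2B+1$, and $\mathcal S$ is spanned by $e^{2\pi ikt/Q}$, $|k|\le B$.
* **Piecewise constant:** $K$ divides $Q$, and signals are constant on each of $K$ consecutive blocks of length $Q/K$. This is direct-sequence spreading.

Both have a real orthonormal basis with entries at most $\sqrt{2/Q}$ in modulus. Thus both are covered by [1], with $\nu_{\max}^2\le2$.

The unknown is the tuple $Z=(Z_n)_{n=1}^N$ with $Z_n=h_ns_n^\top$, and $\|Z\|_F^2=\sum_n\|Z_n\|_F^2$. Model (1) reads $y=\mathcal A(Z)+e$ for a linear map $\mathcal A$ that depends on $r=(r_n)$.

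### A. Coherence Parameters

Define the peak norms of a channel and a signal by
$$\|h\|_{\rm pk}=\max_{\ell\in\mathbb Z}|\hat h(\ell/L)|,\qquad \|s\|_{\rm pk}=\sqrt Q\,\|s\|_\infty .$$
Each is at least the Euclidean norm, and the ratios are the coherences of [1]. Fix $\mu,\nu\ge8$. Let $\Theta$ be the set of tuples such that, for every $n$,
$$\|h_n\|_{\rm pk}\le\mu\|h_n\|,\qquad \|s_n\|_{\rm pk}\le\nu\|s_n\|,\qquad \tfrac12\le\|Z_n\|_F\le2 .$$
Two quantities govern the results:
$$T=\frac{NKM}{Q},\qquad \Phi^2=\min\Big\{1,\ \frac{N(\mu^2K+\nu^2M)}{Q}\Big\}.$$

## III. Decoders and Worst-Case Error

A decoder is any function $\Delta$ of $y$, and it may depend on $r$ and on all parameters. Since $\|Z\|_F\asymp\sqrt N$ on $\Theta$, we define the best worst-case relative error at noise level $\sigma$ as
$$\mathcal E_r(\sigma)=\inf_\Delta\ \sup_{Z\in\Theta,\ \|e\|\le\sigma\sqrt N}\frac{\|\Delta(\mathcal A(Z)+e)-Z\|_F}{\sqrt N}.$$
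Let $\mathcal E^\star(\sigma)$ be its minimum over all sign sequences.

For upper bounds we use a minimizer $\hat Z$ of $\|y-\mathcal A(\cdot)\|$ over the compact set $\Theta$. It satisfies
$$\|\mathcal A(\hat Z-Z)\|\le2\|e\|. \tag{3}$$
For lower bounds, observing the midpoint of $\mathcal A(Z)$ and $\mathcal A(Z')$ shows that for $Z,Z'\in\Theta$,
$$\|\mathcal A(Z-Z')\|\le2\sigma\sqrt N\quad\Longrightarrow\quad\mathcal E_r(\sigma)\ge\frac{\|Z-Z'\|_F}{2\sqrt N}. \tag{4}$$

## IV. Main Results

**Theorem 1 (error floor).** *Let $N\ge2$, let $\mathcal S$ be either subspace, and let the $r_n$ be any sequences with entries of modulus one.*

*(a) The set $\Theta$ contains a segment $[Z,Z']$ with*
$$\|Z-Z'\|_F\ge c\sqrt N\,\Phi,\qquad\|\mathcal A(Z-Z')\|\le Ce^{-cT}\|Z-Z'\|_F .$$
*Consequently $\mathcal E_r(\sigma)\ge c\min\{\Phi,\sigma e^{cT}\}$. The same holds for $N=1$ if the term $\nu^2M$ is deleted from $\Phi$.*

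*(b) If $\mathcal S$ is piecewise constant and $Q\le NKM/16$, then*
$$\mathcal E_r(0)^2\ge c\min\{1,\ \nu^2NM/Q\}.$$

In particular, for $N\ge2$, worst-case error $\delta<c$ at noise level $\sigma\in(0,1)$ requires
$$Q\ \gtrsim\ \min\Big\{\frac{N(\mu^2K+\nu^2M)}{\delta^2},\ \frac{NKM}{\log(1/\sigma)}\Big\}.$$
The next theorem shows that the height of the floor is correct.

**Theorem 2 (matching upper bound).** *Let $\mathcal S$ be either subspace and let the entries of $r$ be independent uniform signs. With probability at least $1-\frac12\exp(-NK/\nu^2-NM/\mu^2)$, for all $\sigma\ge0$,*
$$\mathcal E_r(\sigma)\le3\sigma+C\sqrt{\frac{N(\mu^2K\log^3\nu+\nu^2M\log^3\mu)}{Q}} .$$

**Corollary 1.** *Let $N\ge2$. The constants implied by $\asymp$ depend only on $\mu,\nu$.*

*(a) For either subspace and $e^{-cT}\le\sigma\le1$,*
$$\mathcal E^\star(\sigma)\asymp\sigma+\sqrt{N(K+M)/Q}.$$

*(b) For piecewise constant signals, $\mathcal E^\star(0)=0$ if $Q\ge3NKM$, and $\mathcal E^\star(0)>0$ if $Q\le NKM/16$. In the latter case $\mathcal E^\star(0)\asymp\sqrt{NM/Q}$ when $K\le M$.*

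For instance, take $N=2$, $K=M$ and $Q\asymp K^{3/2}$. Lowering the noise from $K^{-1/4}$ to $e^{-c\sqrt K}$ improves the optimal error by only a constant factor.

For bandlimited signals the floor does end, and Theorem 1 locates its end up to logarithms in the exponent.

**Theorem 3 (below the floor).** *Let $\mathcal S$ be bandlimited, let $L=Q\ge CN(K+M)\log^2Q$, and let the entries of $r$ be independent uniform signs. With probability at least $1-Q^{-N}$,*
$$\|Z-Z'\|_F\le Q^6e^{CT\log^3Q}\,\|\mathcal A(Z-Z')\|$$
*for all tuples $Z=(h_ns_n^\top)$ and $Z'=(h_n's_n'^\top)$, with no restriction on coherences or powers.*

Thus one draw of the signs determines every bandlimited configuration from noiseless data, up to the scaling within each pair $(h_n,s_n)$. The two subspaces obey the same bound on $\nu_{\max}$, yet one needs a rate nearly additive in $K,M$ and the other a multiplicative one.

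Finally, $\delta^{-2}$ is needed at high confidence even for fixed signals.

**Proposition 1.** *Let $\mathcal S$ be piecewise constant, $N\ge2$, $e=0$, and $\nu^2/(NK)\le\delta^2\le1/(16N)$. For every decoder there is a fixed $Z\in\Theta$ such that, over independent uniform signs,*
$$\mathbb P\big(\|\Delta(y)-Z\|_F\ge\delta\sqrt N\big)\ge\tfrac12\,2^{-33\delta^2NQ/\nu^2}.$$

The exponent has the same dependence on $\delta,N,Q,\nu$ as the one displayed in [1, Theorem 1]. All proofs are in the Appendix.

## V. An Explicit Example

The exact ambiguity is easiest to see for two users with piecewise constant signals. Let $W\le M$ be a positive multiple of $Q/K$, and let $b$ be the indicator of the first $W$ positions. Put
$$h_1=W^{-1/2}\,r_2\odot b,\qquad h_2=-W^{-1/2}\,r_1\odot b .$$
Commutativity of convolution, as in the cross-relation method [13], gives $h_1\circledast(r_1\odot b)+h_2\circledast(r_2\odot b)=0$. Adding $b/\sqrt Q$ to both signals leaves $y$ unchanged and moves each $Z_n$ by $\sqrt{W/Q}$.

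These channels need not be spectrally flat. The proof of Theorem 1 lengthens the window to order $NM$, involves a constant fraction of the users, and makes every channel flat. Exchanging time and frequency produces the term $\mu^2K$.

## VI. Conclusion and Future Work

For fixed sequences and noise that is not exponentially small, the rate (2) can lose one factor of $N$ and its dimensional logarithms. The remaining factor $N$, both coherence terms and $\delta^{-2}$ are necessary. We have not settled whether a polynomial-time decoder attains Theorem 2, or whether the factor $\log^3Q$ in Theorem 3 can be removed. The height of the noiseless floor for piecewise constant signals with $K\gg M$ also remains open.

## Appendix

### A. Preliminaries

We use three published results. In the first two, $r$ is a vector of independent uniform signs.

**Chaos bound** [14, Theorem 3.1]. Let $\mathcal G$ be a set of matrices with Frobenius norms at most $d_F$ and operator norms at most $d_*$. Suppose $\gamma\ge\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$, where $\mathcal N(u)$ is the covering number of $\mathcal G$ in operator norm. Combined with Dudley's bound, the theorem gives
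$$\sup_{A\in\mathcal G}\big|\|Ar\|^2-\|A\|_F^2\big|\le C(\gamma^2+\gamma d_F+d_Fd_*)+t$$
except with probability $2\exp\big(-c\min\{t^2/(d_*^2(\gamma+d_F)^2),\,t/d_*^2\}\big)$.

**Hanson–Wright inequality** [15]. For a real matrix $R$,
$$\mathbb P(|r^\top Rr-\operatorname{tr}R|>t)\le2\exp\big(-c\min\{t^2/\|R\|_F^2,\ t/\|R\|\}\big).$$

**Sign patterns** [16]. A list of $m\ge n$ real polynomials of degree at most $g$ in $n$ variables realizes at most $(8egm/n)^n$ patterns in $\{-,0,+\}^m$.

We also use the following *trimming* fact. If a linear map $R$ on a $D$-dimensional space has $\|R\|_F^2\le D\gamma^2$, then at most $D/16$ singular values exceed $4\gamma$. Hence $R$ has norm at most $4\gamma$ on a subspace of codimension at most $D/16$.

Let $\mathcal P_D\subset L^2[0,1]$ be the span of $e^{2\pi ik\omega}$, $0\le k<D$. Both $\mathbb C^M$ and the bandlimited space are isometric to such a space, with peak norm at most the supremum norm. Put $\mathsf D_J(\omega)=J^{-1}\sum_{k=0}^{J-1}e^{2\pi ik\omega}$. If the frequencies of $f$ lie among $2J$ consecutive integers, Parseval's identity gives
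$$\frac1J\sum_{j=0}^{J-1}|f(j/J)|^2\le2\|f\|_{L^2}^2 . \tag{5}$$
If they lie among $J$ consecutive integers, the left side equals $\|f\|_{L^2}^2$.

Write $H_h$ for convolution with $h$, and $X_s=\operatorname{diag}(s)$. Then $\mathcal A(Z)=A_Zr$, where $A_Z=[H_{h_1}X_{s_1}\ \cdots\ H_{h_N}X_{s_N}]$. The columns of $A_Z$ are shifted columns of the $Z_n$. So $Z\mapsto A_Z$ extends to a linear map that preserves the Frobenius norm. The $k$th largest singular value is denoted by $\operatorname{sv}_k$.

### B. Key Lemmas

#### 1) Flat tuples

We need a solution of a linear system in which every nonzero block is flat. For one block this is the classical extreme-point argument, as in [17]. For many blocks we adjust the block sizes by a fixed-point argument, in the spirit of the reweighting in [18].

**Lemma 1.** *Every subspace $E\subset(\mathbb C^J)^N$ of codimension at most $5NJ/6$ contains a vector $\xi$ with*
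$$\|\xi\|_\infty\le1,\qquad\|\xi\|^2\ge NJ/144,\qquad\|\xi_n\|_\infty\le3\|\xi_n\|/\sqrt J\ \text{ for all } n .$$

*Proof.* For a set $S$ of coordinates, let $E_S$ consist of the vectors of $E$ supported in $S$. Choose $g$ outside the orthogonal complements of the finitely many nonzero spaces $E_S$. For $w\in(0,1]^N$, maximize $\operatorname{Re}\langle g,\xi\rangle$ over $\xi\in E$ subject to $\|\xi_n\|_\infty\le w_n$ for all $n$.

At a maximizer, call a coordinate slack if $|\xi_n[j]|<w_n$. The slack set $S$ has $E_S=\{0\}$, since otherwise the objective could be increased. Thus $|S|\le5NJ/6$.

The difference of two maximizers is supported in the slack set of their midpoint, so the maximizer $\xi(w)$ is unique. It is also continuous in $w$. Indeed, if $w^k\to w$, then $\min_n(w_n^k/w_n)\,\xi(w)$ is feasible for $w^k$, so every limit point of $\xi(w^k)$ is optimal for $w$.

Fix $\epsilon\in(0,1)$. By Brouwer's theorem, some $w\in[\epsilon,1]^N$ satisfies
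$$w_n=\max\Big\{\epsilon,\ \min\big\{1,\ 3\|\xi_n(w)\|/\sqrt J\big\}\Big\}\quad\text{for all }n .$$
If $w_n<1$, then $\|\xi_n\|^2\le Jw_n^2/9$, so block $n$ has at least $8J/9$ slack coordinates. There are at most $15N/16$ such blocks. If $w_n>\epsilon$, then $3\|\xi_n\|/\sqrt J\ge w_n\ge\|\xi_n\|_\infty$.

The blocks with $w_n=1$ therefore give $\|\xi\|^2\ge NJ/144$, and every block has $\|\xi_n\|_\infty\le\max\{\epsilon,3\|\xi_n\|/\sqrt J\}$. Take a convergent subsequence as $\epsilon\to0$. ∎

**Lemma 2.** *Let $\mathcal V$ be $\mathbb C^M$ or $\mathcal S$, and let $D=\dim\mathcal V$. Every subspace of $\mathcal V^N$ of codimension at most $5ND/8$ contains a tuple $u$ with $\|u\|^2\ge N/864$ and*
$$\|u_n\|\le1,\qquad\|u_n\|_{\rm pk}\le8\|u_n\|\quad\text{for all }n .$$

*Proof.* It suffices to find $J\ge3D/4$ and a linear map $\Psi:\mathbb C^J\to\mathcal V$ with
$$\|\Psi\xi\|_{\rm pk}\le\sqrt3\,\|\xi\|_\infty,\qquad\|\Psi\xi\|^2\ge\|\xi\|^2/(2J). \tag{6}$$
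We then apply Lemma 1 to the preimage of the subspace and put $u_n=\Psi\xi_n/\sqrt3$. This gives $\|u_n\|\le\|u_n\|_{\rm pk}\le1$ and $\|u_n\|_{\rm pk}^2\le54\|u_n\|^2$, as well as the bound on $\|u\|$.

For piecewise constant signals, take $J=K$ and block values $\xi/\sqrt Q$. For $\mathcal P_D$, take $J=\lceil3D/4\rceil$ and $J'=D+1-J$, so that $J/3\le J'\le J$. Put
$$(\Psi\xi)(\omega)=\sum_{j=0}^{J-1}\xi[j]\,\mathsf D_J(\omega-j/J)\,\mathsf D_{J'}(\omega-j/J).$$
We have $\sum_j|\mathsf D_J(\omega-j/J)|^2=1$ and $\sum_j|\mathsf D_{J'}(\omega-j/J)|^2=J/J'\le3$. Cauchy–Schwarz gives the first part of (6). The second follows from $(\Psi\xi)(j/J)=\xi[j]$ and (5). ∎

#### 2) Localization

**Lemma 3.** *Let $0<\beta\le1/2$, let $D\ge1$ be an integer, and put $q=\lfloor\beta D/4\rfloor$. There is a trigonometric polynomial $p$ of period one and degree at most $(D-1)/2$, with $0\le p\le1$, such that*
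$$p(\omega)\ge\tfrac12\ \text{ for }|\omega|\le\tfrac\beta{12},\qquad p(\omega)\le\Big(\frac{\beta}{2|\omega|}\Big)^q\ \text{ for }\beta\le|\omega|\le\tfrac12 .$$
*For every integer $G\ge1$, with sums over $-G/2<\ell\le G/2$,*
$$\frac1G\sum_\ell p(\ell/G)^2\ge\frac\beta{52},\qquad\sum_{|\ell|\ge\beta G}p(\ell/G)^2\le104\cdot4^{-q}\sum_\ell p(\ell/G)^2 . \tag{7}$$

*Proof.* We apply standard majority amplification to the Fejér kernel. Let $J=\lceil2/\beta\rceil\le3/\beta$, $f=|\mathsf D_J|^2$, and
$$p=\sum_{j\ge q/2}\binom qjf^j(1-f)^{q-j}.$$
The degree is at most $q(J-1)<D/2$. For $|\omega|\le1/(4J)$ we have $f\ge1/2$, hence $p\ge1/2$. For $\beta\le|\omega|\le1/2$ we have $\sqrt f\le\beta/(4|\omega|)$ and $p\le2^qf^{q/2}$.

At least $\max\{1,\beta G/12\}$ grid points have $p\ge1/2$, so $\sum_\ell p(\ell/G)^2\ge(1+\beta G)/52$. For $q\ge1$, the tail sum is at most
$$2\cdot4^{-q}\sum_{\ell\ge\beta G}(\beta G/\ell)^2\le2\cdot4^{-q}(1+\beta G).$$
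For $q=0$ the tail bound in (7) is trivial. ∎

**Lemma 4.** *Let $f(x)=\sum_{|j|\le D}a_je^{2\pi ijx/Q}$ with $Q\ge8D$, and let $f_*=\max_{x\in\mathbb Z}|f(x)|$. For integers $x_0$ and $1\le d\le D$, let $I$ be the set of integers within $\rho=dQ/(70D)$ of $x_0$.*

*(i) For each integer $d'\ge d$, some polynomial of degree less than $d'$ is within $2^{-d'}f_*$ of $f$ on $I$.*

*(ii) If $|f(x_0)|=f_*>0$, fewer than $d$ points of $I$ have $|f|<Q^{-d}f_*/2$.*

*Proof.* Bernstein's inequality gives $\sup_{\mathbb R}|f|\le f_*+(\pi D/Q)\sup_{\mathbb R}|f|$, so $\sup_{\mathbb R}|f|\le2f_*$. It then gives, for $d'\ge d$,
$$\frac{\rho^{d'}}{d'!}\sup_{\mathbb R}|f^{(d')}|\le2f_*\Big(\frac{2\pi eD\rho}{Qd'}\Big)^{d'}\le2f_*4^{-d'} . \tag{8}$$
Taylor's theorem proves (i).

If (ii) fails, interpolate $f$ at $d$ such points. The nodes are distinct integers, so each Lagrange basis polynomial has modulus at most $Q^{d-1}$ at $x_0$. The interpolant therefore has modulus less than $f_*/2$ there. By the Hermite–Genocchi formula and (8), the interpolation error is at most $f_*/2$. This contradicts $|f(x_0)|=f_*$. ∎

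#### 3) Uniform small-ball bound

A net of parameters at an exponentially fine scale would be too large for our purposes. We cover regularized projections instead, so that the size of the net does not depend on the scale. See [19] for related covering bounds for rational maps.

**Lemma 5.** *Let $F(\theta)$, $\theta\in\mathbb R^{n_1}$, be complex matrices with $n_0\ge2$ columns, whose entries are polynomials of degree at most two in $\theta$. Let $\epsilon>0$ and let $k\ge Cn_1\log n_0$ be an integer. With probability at least $1-2e^{-ck}$, a uniform sign vector $r$ satisfies $\|F(\theta)r\|\ge\epsilon$ for every $\theta$ with $\operatorname{sv}_k(F(\theta))\ge\epsilon$.*

*Proof.* We may assume $k\le n_0$. Let $R(\theta)$ be the entrywise real part of $F^*F(F^*F+\epsilon^2I)^{-1}$. Then $0\preceq R\preceq I$ and $\|Fr\|^2\ge\epsilon^2r^\top Rr$. Call $\theta$ relevant if $\operatorname{sv}_k(F(\theta))\ge\epsilon$. In that case $\operatorname{tr}R\ge k/2$.

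Write $R_{ij}=p_{ij}/p_0$, where $p_0=\det(F^*F+\epsilon^2I)>0$. These polynomials are real and have degree at most $4n_0$. The polynomials $p_{ij}-ln_0^{-2}p_0$, for integers $|l|\le n_0^2$, realize at most $n_0^{Cn_1}$ sign patterns. Within one pattern each entry of $R$ varies by at most $n_0^{-2}$, so $r^\top Rr$ varies by at most one.

Choose a relevant parameter from each pattern that has one. Since $\|R\|_F^2\le\operatorname{tr}R$, the Hanson–Wright inequality and a union bound give $r^\top Rr\ge k/4$ for all these choices, with the stated probability. Then $r^\top Rr\ge k/4-1\ge1$ for every relevant $\theta$. ∎

### C. Proof of Theorem 1

Let $h_\circ$ be the unit impulse and $s_\circ=Q^{-1/2}(1,\dots,1)\in\mathcal S$. Both have Euclidean and peak norm one.

**Construction 1: a frequency band.** Let $N\ge1$, $\beta=NK/(200Q)$ and $m=\lfloor NK/2\rfloor\ge NK/3$. Take $p$ from Lemma 3 with $D=M$, so that $q=\lfloor T/800\rfloor$. For each $\ell_0\in\mathbb Z_L$ there is $a\in\mathbb C^M$ with $|\hat a(\omega)|=p(\omega-\ell_0/L)$. Its norm does not depend on $\ell_0$, and
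$$\|a\|_{\rm pk}\le1,\qquad\|a\|^2\ge\beta/52 .$$

For $0\le t<Q$ and $|\omega|\le1/2$, put
$$\chi(t,\omega)=e^{-2\pi it\omega}-\mathbf 1_{\{|\omega|<\beta\}}\sum_{j<m}\frac{(-2\pi it\omega)^j}{j!}.$$
For $|\omega|<\beta$ we have $|\chi|\le(2\pi eQ\beta/m)^m\le2^{-m}$. Otherwise $|\chi|=1$.

For $u\in\mathcal S^N$, let $g_u=\sum_nr_n\odot u_n$ and
$$(Ru)[\ell]=L^{-1/2}p(\ell/L)\sum_tg_u[t]\,e^{-2\pi it\ell_0/L}\chi(t,\ell/L),\qquad-L/2<\ell\le L/2 .$$
Take an orthonormal basis of $\mathcal S^N$ whose members each have one nonzero component. Every member has $\|g_u\|=1$. By Parseval's identity in $\ell_0$ and (7), the average of $\|R\|_F^2$ over $\ell_0$ is at most $NK\tau^2\|a\|^2$, where
$$\tau^2=4^{-m}+104\cdot4^{-q}\le Ce^{-cT}.$$
Here we used $m\ge T/3$. Fix an $\ell_0$ for which $\|R\|_F^2$ is at most this average.

Trim $R$, and impose the $m$ conditions
$$\sum_tg_u[t]e^{-2\pi it\ell_0/L}t^j=0,\qquad 0\le j<m.$$
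This leaves a subspace of codimension at most $NK/16+NK/2$, on which
$$\|a\circledast g_u\|=\|Ru\|\le4\tau\|a\|\|u\| . \tag{9}$$
Choose $u$ in this subspace by Lemma 2. Put $s_n=u_n/\|u_n\|$, or $s_n=s_\circ$ if $u_n=0$, and define
$$Z_n^\lambda=(h_\circ+\lambda\|u_n\|a)\,s_n^\top,\qquad0\le\lambda\le\lambda_0=\min\Big\{\frac\mu4,\frac1{2\|a\|}\Big\}.$$

Each channel has norm in $[1/2,3/2]$ and peak norm at most $1+\mu/4\le\mu/2$. Each signal has coherence at most $8$. Hence $Z^\lambda\in\Theta$. Since $Z_n^\lambda-Z_n^0=\lambda au_n^\top$,
$$\|Z^{\lambda_0}-Z^0\|_F^2=\lambda_0^2\|a\|^2\|u\|^2\ge cN\min\{1,\mu^2NK/Q\}.$$
By (9), $\|\mathcal A(Z^\lambda-Z^0)\|\le4\tau\|Z^\lambda-Z^0\|_F$.

**Construction 2: a time window.** Let $N\ge2$. We first choose $b=b_{\rm in}+b_{\rm out}\in\mathcal S$, with $b_{\rm in}$ supported on at most $NM/16+1$ consecutive positions, such that
$$\|b\|_{\rm pk}\le1,\qquad\|b\|^2\ge cNM/Q,\qquad\|b_{\rm out}\|\le Ce^{-cT}\|b\| .$$

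* For bandlimited signals, use Lemma 3 with $D=K$ and $\beta=NM/(32Q)$. Put $b[t]=Q^{-1/2}p((t-t_0)/Q)$ with $t_0=\lfloor Q/2\rfloor$. Let $b_{\rm in}$ be its restriction to $|t-t_0|<\beta Q$, and apply (7).
* For piecewise constant signals with $T\ge16$, let $b=b_{\rm in}$ equal $Q^{-1/2}$ on the first $\lfloor T/16\rfloor$ blocks and zero elsewhere. Here $b_{\rm out}=0$.
* For piecewise constant signals with $T<16$, let $b=b_{\rm out}$ equal $Q^{-1/2}$ on the first block and zero elsewhere.

For $u\in(\mathbb C^M)^N$, the equation $\sum_nu_n\circledast(r_n\odot b_{\rm in})=0$ consists of at most $NM/16+M\le9NM/16$ linear conditions. The map $u\mapsto\sum_nu_n\circledast(r_n\odot b_{\rm out})$ has squared Frobenius norm $NM\|b_{\rm out}\|^2$. Imposing the equation and trimming this map leaves a subspace of codimension at most $5NM/8$, on which
$$\Big\|\sum_nu_n\circledast(r_n\odot b)\Big\|\le4\|b_{\rm out}\|\|u\| .$$

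Choose $u$ there by Lemma 2. Put $h_n=u_n/\|u_n\|$, or $h_n=h_\circ$ if $u_n=0$, and define
$$Z_n^\lambda=h_n(s_\circ+\lambda\|u_n\|b)^\top,\qquad0\le\lambda\le\lambda_0=\min\Big\{\frac\nu4,\frac1{2\|b\|}\Big\}.$$
As before, $Z^\lambda\in\Theta$. Now $Z_n^\lambda-Z_n^0=\lambda u_nb^\top$, so
$$\|Z^{\lambda_0}-Z^0\|_F^2\ge cN\min\{1,\nu^2NM/Q\},\qquad\|\mathcal A(Z^\lambda-Z^0)\|\le\frac{4\|b_{\rm out}\|}{\|b\|}\|Z^\lambda-Z^0\|_F .$$

The longer of the two segments has the properties in (a). Applying (4) to a subsegment of length $c\sqrt N\min\{\Phi,\sigma e^{cT}\}$ gives the bound on $\mathcal E_r(\sigma)$. Part (b) follows from the case $b_{\rm out}=0$ and (4). ∎

### D. Proof of Theorem 2

We follow the chaos-process approach of [1], [2]. The improvement comes from covering each user separately and peeling over distances.

Let $\mathcal V$ be $\mathbb C^M$ or $\mathcal S$, of dimension $D$. There is a real-linear map $\phi:\mathcal V\to\mathbb R^{D'}$, $D'\le16D$, with
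$$\|v\|_{\rm pk}\le C\|\phi(v)\|_\infty,\qquad\|\phi(v)\|^2\le8D\|v\|^2 .$$
For piecewise constant signals, take the real and imaginary parts of the block values, multiplied by $\sqrt Q$. For $\mathcal P_D$, take those of $8D$ equally spaced samples and use Bernstein's inequality.

For $\|v\|\le2$, round $\phi(v)/u$ toward zero. The result is an integer vector whose squared Euclidean norm, and hence whose $\ell_1$ norm, is at most $m=\lfloor32D/u^2\rfloor$. There are at most $\binom{2D'+m}{m}$ such vectors. Vectors with the same rounding are within $Cu$ in peak norm. So every subset of this ball has peak-norm covering numbers satisfying
$$\log\mathcal N(u)\le CD\big[\log(1+u^{-2})+u^{-2}\log(1+u^2)\big].$$
Therefore $\int_0^x\sqrt{\log\mathcal N(u)}\,du\le C\sqrt D\log^{3/2}x$ for $x\ge2$.

Normalize the elements of $\Theta$ by $\|h_n\|=1$. Then $\|s_n\|\le2$, $\|h_n\|_{\rm pk}\le\mu$ and $\|s_n\|_{\rm pk}\le2\nu$. Since $\|H_hX_s\|\le\|h\|_{\rm pk}\|s\|_{\rm pk}/\sqrt Q$,
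$$\|A_Z-A_{Z'}\|\le\sqrt{N/Q}\,\max_n\big(\mu\|s_n-s_n'\|_{\rm pk}+2\nu\|h_n-h_n'\|_{\rm pk}\big).$$
Taking products of covers shows that every subset of $\{A_Z-A_{Z'}:Z,Z'\in\Theta\}$ has entropy integral at most $C\Gamma$, where
$$\Gamma^2=N^2(\mu^2K\log^3\nu+\nu^2M\log^3\mu)/Q .$$

The largest operator norm $d_*$ in this set is at most $4\mu\nu\sqrt{N/Q}$. It is also at most $C\Gamma$, because the entropy integral controls the diameter. Hence
$$\Gamma^2/d_*^2\ge c\,(1+NK/\nu^2+NM/\mu^2).$$

For $j\ge1$ put $\rho_j=2^jC_0\Gamma$. Apply the chaos bound to the pairs with $\|Z-Z'\|_F\le\rho_j$, taking $t=\rho_j^2/16$. For a large absolute $C_0$, the deviation is at most $\rho_j^2/8$, except with probability $2\exp(-c\rho_j^2/d_*^2)$. These probabilities sum to at most $\frac12\exp(-NK/\nu^2-NM/\mu^2)$.

Outside these events, a pair with $\rho_j/2<\|Z-Z'\|_F\le\rho_j$ satisfies $\|\mathcal A(Z-Z')\|^2\ge\frac12\|Z-Z'\|_F^2$. Thus all $Z,Z'\in\Theta$ satisfy
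$$\|Z-Z'\|_F\le C_0\Gamma+\sqrt2\,\|\mathcal A(Z-Z')\| .$$
Inequality (3) completes the proof. ∎

### E. Proof of Theorem 3

We restrict the observation to a time–frequency box. Inside the box the unknowns are described by few parameters, while $A_{Z-Z'}$ keeps many singular values that are not too small.

Assume $Q\ge C_1N(K+M)\log^2Q$ for a large absolute constant $C_1$. Put
$$d=\lceil C_1T\log^2Q\rceil,\qquad\rho_1=\frac{dQ}{70K},\qquad\rho_2=\frac{dQ}{70M},\qquad\epsilon=Q^{-2d-3}.$$
Then $d\le\min(K,M)$, $2M\le\rho_1\le Q/70$ and $4\le\rho_2\le Q/70$. Distances in $\mathbb Z_Q$ are cyclic.

**Step 1: test spaces.** Let $J=\lfloor\rho_2/2\rfloor$ and $\beta=\rho_1/(2Q)$. Then
$$\Lambda:=\beta J\ge\frac{\rho_1\rho_2}{8Q}\ge cC_1Nd\log^2Q .$$
Take $p$ from Lemma 3 with $D=J$. Let $\mathcal U$ consist of the vectors $v[t]=Q^{-1/2}(pf)(t/Q)$, where $f\in\mathcal P_J$ vanishes at every point $j/J$ at distance more than $\beta/12$ from $\mathbb Z$.

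By (5), $\|v\|^2=\|pf\|_{L^2}^2\ge\|f\|_{L^2}^2/8$. Hence $\dim\mathcal U\ge\Lambda/12$. The part of $v$ on $|t|\ge\rho_1/2$ has norm at most $\tau\|v\|$, where
$$\tau=3\cdot2^{-\lfloor\Lambda/4\rfloor}\le\epsilon Q^{-5}.$$

For $t_0,\ell_0\in\mathbb Z_Q$, let $\mathcal U_{t_0,\ell_0}$ consist of the vectors $e^{2\pi i\ell_0t/Q}v[t-t_0]$ with $v\in\mathcal U$. Let $P_{t_0,\ell_0}$ be the orthogonal projector onto this space. Put
$$I=\{t:|t-t_0|\le\rho_1\},\qquad\Omega=\{\ell:|\ell-\ell_0|\le\rho_2\}.$$
Every $v\in\mathcal U_{t_0,\ell_0}$ has DFT supported in $\Omega$. Since $H_h^*$ moves supports by less than $M\le\rho_1/2$, it also satisfies
$$\|(H_h^*v)|_{I^c}\|\le\tau\|h\|_{\rm pk}\|v\|\qquad(h\in\mathbb C^M). \tag{10}$$

**Step 2: singular values.** Let $Y=Z-Z'$ be nonzero, scaled so that $\|Y\|_F=1$. Let $k=\lfloor\Lambda/48\rfloor$. We claim that some $(t_0,\ell_0)$ satisfies
$$\operatorname{sv}_k(P_{t_0,\ell_0}A_Y)\ge2\epsilon . \tag{11}$$

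Write $Y_n=h_{n1}s_{n1}^\top+h_{n2}s_{n2}^\top$ with $s_{n1},s_{n2}\in\mathcal S$ orthonormal. Then $\sum_{n,i}\|h_{ni}\|^2=1$. After relabeling, some $n$ has $\|h_{n1}\|\ge(2N)^{-1/2}\ge Q^{-1/2}$. We drop this index $n$ for the rest of the step.

Let $\ell_0$ maximize $|\hat h_1(\ell/Q)|$. Let $(t_1,t_2)$ maximize $|s_1[t_1]s_2[t_2]-s_1[t_2]s_2[t_1]|$. The squares of these $Q^2$ numbers sum to $2$, so the maximum is at least $1/Q$. Put $s_i^{(j)}[t]=s_i[t+t_j]$ and
$$w=s_1^{(1)}\odot s_2^{(2)}-s_1^{(2)}\odot s_2^{(1)} .$$
This is a trigonometric polynomial of degree less than $K$, and its largest modulus on $\mathbb Z$ is attained at $0$.

Let $P=P_{0,\ell_0}$ and $A_j=P\big(H_{h_1}X_{s_1^{(j)}}+H_{h_2}X_{s_2^{(j)}}\big)$. Up to conjugation by a cyclic shift, $A_j$ is the $n$th block of $P_{t_j,\ell_0}A_Y$. The second channel cancels in the identity
$$A_1X_{s_2^{(2)}}-A_2X_{s_2^{(1)}}=PH_{h_1}X_w . \tag{12}$$

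Put $\eta=Q^{-d}/2$, and take $I,\Omega$ for the box $(0,\ell_0)$. By Lemma 4(ii), $|\hat h_1(\ell/Q)|\ge\eta\|h_1\|_{\rm pk}$ on $\Omega$ and $|w|\ge\eta/Q$ on $I$, with fewer than $d$ exceptions each.

Consider the $v\in\mathcal U_{0,\ell_0}$ whose DFT vanishes at the exceptional frequencies and for which $H_{h_1}^*v$ vanishes at the exceptional times. They form a space of dimension at least $\Lambda/12-2d\ge2k$. On it, (10) gives
$$\|X_w^*H_{h_1}^*v\|\ge\frac\eta Q(\eta-\tau)\|h_1\|_{\rm pk}\|v\|\ge\tfrac18Q^{-2d-3/2}\|v\|\ge4\epsilon\|v\| .$$
So $\operatorname{sv}_{2k}(PH_{h_1}X_w)\ge4\epsilon$. Since $\|s_2\|_\infty\le1$, identity (12) and Weyl's inequality give $\operatorname{sv}_k(A_1)+\operatorname{sv}_k(A_2)\ge4\epsilon$. This proves (11).

**Step 3: few parameters.** Fix any box $(t_0,\ell_0)$, with projector $P$ and sets $I,\Omega$. Put $d'=\lceil\log_2(Q^5/\epsilon)\rceil$, so that $d\le d'\le Cd\log Q$. Define $F(\theta)$ to have $n$th block
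$$\sum_{i=1}^2P\tilde H_{ni}\tilde X_{ni}.$$
Here $\tilde X_{ni}$ is diagonal, given by a polynomial of degree less than $d'$ on $I$ and zero elsewhere. Likewise $\tilde H_{ni}$ is a Fourier multiplier, given by such a polynomial on $\Omega$ and zero elsewhere. The coefficients form $\theta\in\mathbb R^{8Nd'}$. This family is quadratic in $\theta$ and depends on neither $Y$ nor $r$.

Given $Y$, choose the polynomials by applying Lemma 4(i) to $s_{ni}$ and to $\ell\mapsto\hat h_{ni}(\ell/Q)$. We have $\|s_{ni}\|_\infty\le1$ and $\|h_{ni}\|_{\rm pk}\le\sqrt M$. Using (10), each of the $2N$ terms satisfies
$$\|PHX-P\tilde H\tilde X\|\le\|PH(X-\tilde X)\|+\|P(H-\tilde H)\|\,\|\tilde X\|\le\sqrt M\,(\tau+3\cdot2^{-d'}).$$
Therefore
$$\|PA_Y-F(\theta)\|\le8N\sqrt M\,\epsilon Q^{-5}\le\frac\epsilon{2Q}. \tag{13}$$

**Step 4: conclusion.** We have $8Nd'\log(NQ)\le CNd\log^2Q$, with $C$ independent of $C_1$. For large $C_1$, Lemma 5 therefore applies with our $k$. Its conclusion holds for all $Q^2$ boxes with probability at least $1-2Q^2e^{-ck}\ge1-Q^{-N}$.

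On this event, take any $Y$ and a box satisfying (11). By (13), $\operatorname{sv}_k(F(\theta))\ge\epsilon$, so $\|F(\theta)r\|\ge\epsilon$. Since $\|r\|=\sqrt{NQ}\le Q$, another use of (13) gives
$$\|\mathcal A(Y)\|\ge\|PA_Yr\|\ge\epsilon/2 .$$
Finally, $2/\epsilon\le Q^6\exp(2C_1T\log^3Q)$. ∎

### F. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Theorems 1 and 2 give all but two assertions.

The first is the lower bound $c\sigma$ in (a). Choose $Z_n=\pm h_\circ s_\circ^\top$ with $\|\mathcal A(Z)\|^2\le N$, which is possible by averaging over the signs. Then apply (4) to $Z$ and $(1+\sigma)Z$.

The second is exact recovery for $Q\ge3NKM$. We use the shifted-sequence design familiar from uplink training [20]. Take a maximal-length shift-register sign sequence $z$ with period $J\in[NM,2NM]$. Its cyclic shifts have Gram matrix $(J+1)I-\mathbf 1\mathbf 1^\top$, so they are linearly independent. Put $r_n[t]=z[t-(n-1)M]$.

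Each block has length at least $J+M-1$. If $s_n$ takes the value $x_n$ on a block, then at its last $J$ positions
$$y[t]=\sum_{n,m}h_n[m]\,x_n\,z[t-(n-1)M-m].$$
These equations determine every product $h_n[m]x_n$. Doing this for all blocks determines $Z$. ∎

*Proof of Proposition 1.* Let $j=\lceil32\delta^2NK/\nu^2\rceil$, so that $j\le33\delta^2NK/\nu^2\le4K/\nu^2$. Let $b$ equal $\nu/(4\sqrt Q)$ on the first $j$ blocks and zero elsewhere. Then $\|b\|\le1/2$.

Take $Z_n=h_\circ s_\circ^\top$ for all $n$. Obtain $Z'$ by replacing the first two signals with $s_\circ+b$ and $s_\circ-b$. Both tuples lie in $\Theta$, and
$$\|Z-Z'\|_F^2=\nu^2j/(8K)\ge4\delta^2N.$$
With probability $2^{-jQ/K}$, the sequences $r_1$ and $r_2$ agree on the support of $b$. The two observations then coincide, and the decoder errs by at least $\delta\sqrt N$ on one of the tuples. So one of the two failure probabilities is at least $\frac122^{-jQ/K}\ge\frac122^{-33\delta^2NQ/\nu^2}$. ∎
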